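# The compensatory property of multi-penalty regularization under an a posteriori parameter choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-penalty regularization of a linear ill-posed equation in Hilbert space is called compensatory if it is as accurate as the best of its single-penalty counterparts. We determine how much of this property can be obtained from the data and a known noise level, in the sense of convergence rates for each fixed solution. For bounded noise and any injective operator, we construct a rule that matches the best of countably many penalties on any prescribed countable family of rates. No link or commutation condition is needed. Countability cannot be dropped in general. For certain operators satisfying the link condition, including a weighted integration operator, a set of Hölder exponents can be attained for both classical penalties by a single method if and only if at most countably many of them lie above 1/2 in the range common to both penalties. Under Gaussian white noise this restriction disappears, provided that the link condition holds and the singular values are square summable and of polynomial order.

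## 1. Introduction

Let $X,Y$ be real separable Hilbert spaces, and consider the equation

$$Ax=y, \tag{1}$$

where $A:X\to Y$ is bounded, linear and injective, and its range $\mathcal R(A)$ is not closed. The solution $x^\dagger$ is to be recovered from data with $\|y_\delta-Ax^\dagger\|\le\delta$, where $\delta$ is known. By a *method* we mean an arbitrary map $M:(y_\delta,\delta)\mapsto M(y_\delta,\delta)\in X$. Its error is

$$\operatorname{err}_M(x^\dagger,\delta)=\sup\{\|M(y_\delta,\delta)-x^\dagger\|:\ \|y_\delta-Ax^\dagger\|\le\delta\}.$$

Tikhonov–Phillips (TP) regularization minimizes

$$\|Ax-y_\delta\|^2+\alpha\|x\|^2. \tag{2}$$

Put $r(q)=q/(q+1)$. If $x^\dagger\in X^1_q:=\mathcal R((A^*A)^{q/2})$ and $0<q\le Q_1:=2$, a suitable $\alpha$ gives the error $O(\delta^{r(q)})$. Tikhonov regularization uses a self-adjoint operator $B\ge cI$, $c>0$, and minimizes

$$\|Ax-y_\delta\|^2+\beta\|Bx\|^2. \tag{3}$$

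Its classical theory [16] rests on the link condition

$$\|B^{-s}x\|\le\|Ax\|\le b\|B^{-s}x\|,\qquad x\in X, \tag{4}$$

with $s>0$, $b\ge1$. Under (4), the error $O(\delta^{r(q)})$ is obtained for $x^\dagger\in X^2_q:=\mathcal D(B^{sq})$ and $0<q\le Q_2:=1+2/s$.

One seldom knows whether (4) holds, or which of the two scales describes $x^\dagger$ better. For this reason Naumova and Pereverzyev [17] proposed to approximate $x^\dagger$ by $u+v$, where $(u,v)$ minimizes

$$\|A(u+v)-y_\delta\|^2+\alpha\|u\|^2+\beta\|Bv\|^2. \tag{5}$$

They proved that (5) has the accuracy of (2) for $\beta>1$ and a suitable small $\alpha$. Under (4), it has the accuracy of (3) for $\alpha>1$ and a suitable small $\beta$. The same *compensatory property* had been observed numerically in [14] for the functional

$$\|Ax-y_\delta\|^2+\alpha\|x\|^2+\beta\|Bx\|^2. \tag{6}$$

The two parameter regimes in [17] are disjoint, so the user must still know which penalty is the better one. The experiments in [17] delegate this decision to a heuristic rule. The question behind that work is therefore whether the data can make the decision. We give three answers, all for a fixed $x^\dagger$ as $\delta\to0$.

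* For every $A$ and $B$, and every countable family of rates, there is an a posteriori choice of the parameters in (5), and also in (6), that attains each of these rates whenever (2) or (3) attains it with a continuous a priori choice (theorem 1). No relation between $A$ and $B$ is assumed.
* Under (4), let $S$ be a set of indices $q$. A single method attains the classical rates on both scales for all $q\in S$ if $S\cap(1,\min\{Q_1,Q_2\})$ is countable. For the operators in section 3 this condition is also necessary (corollary 1). For these operators, every method that retains all the TP rates saturates at $\delta^{1/2}$, up to an arbitrarily small power, even on $\bigcap_k\mathcal D(B^k)$ (theorem 2).
* Under white noise, the rule of theorem 1 leads to an oracle inequality with leading constant tending to one, again without (4) (theorem 3). If the variance satisfies a growth condition, it gives all Hölder rates at once (corollary 2).

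The second statement contrasts with the theory of a single penalty, where the balancing principle [13, 15] attains the whole continuum of rates.

A posteriori rules for multi-penalty functionals were studied in [8, 10, 14]. The closest of these papers is [8], which justifies a modified discrepancy principle when the information needed to select a single penalty is missing. We know of no result in this literature that compares an a posteriori rule with (3) for arbitrary $A$ and $B$. The aggregation approach of [4, 12] combines arbitrary approximate solutions, but its remainder is governed by smoothness with respect to $A^*A$. In statistics, Bellec and Yang [1] select among arbitrary penalties when the loss is $\|A(x-x^\dagger)\|$, and Juditsky and Nemirovski [11] obtain nearly minimax recovery on finite unions of convex sets. Uniform adaptation to non-nested sets is limited by pairs of elements that the data cannot distinguish [3, 11]. It is also known that a fixed solution can admit better asymptotics than a class [2].

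Section 2 contains the rule and the three theorems. Section 3 gives operators to which the lower bound applies.

## 2. Convergence rates for an a posteriori choice among penalties

The letter $c$ denotes positive constants that may change from line to line. A *path* is a sequence of bounded linear operators $R_k:Y\to X$, $k\ge0$, such that

$$\|R_k\|\le2^k,\qquad AR_kAx\to Ax\quad\text{for all }x\in X.$$

We measure its accuracy at $x^\dagger$ by the usual benchmark of the balancing principle,

$$E(t)=\min_{k\ge0}\,(b_k+2^kt),\qquad b_k=\sup_{m\ge k}\|x^\dagger-R_mAx^\dagger\|\in[0,\infty]. \tag{7}$$

Every self-adjoint penalty operator $L\ge cI$ generates a path. Indeed, the minimizer of $\|Ax-y\|^2+\lambda\|Lx\|^2$ is $T_\lambda y$, where

$$T_\lambda=L^{-1}C^*(\lambda I+CC^*)^{-1},\qquad C=AL^{-1}.$$

Spectral calculus gives $\|T_\lambda\|\le\|L^{-1}\|/(2\sqrt\lambda)$ and

$$\|T_\lambda\|\le\|T_\mu\|\le(\lambda/\mu)\|T_\lambda\|,\qquad \mu<\lambda. \tag{8}$$

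It also gives $AT_\lambda y\to y$ as $\lambda\to0$ for all $y\in\overline{\mathcal R(C)}=\overline{\mathcal R(A)}$. Hence $\|T_\lambda\|\to\infty$ as $\lambda\to0$, since otherwise weak compactness would show that $\mathcal R(A)$ is closed. We can therefore choose $\lambda_k\downarrow0$ with $\|T_{\lambda_k}\|=2^k$ and set $R_k=T_{\lambda_k}$. Taking the least $k\ge0$ with $2^k>\|T_\lambda\|$, we find

$$E(t)\le\sup_{\mu\le\lambda}\|x^\dagger-T_\mu Ax^\dagger\|+t\max\{1,2\|T_\lambda\|\},\qquad\lambda>0. \tag{9}$$

A *rate* is a positive non-decreasing function $\rho$ on $(0,1)$ with $\rho(0+)=0$. Suppose that a continuous a priori choice $\lambda(\delta)\to0$ has error at most $\rho(\delta)$. Exact data show that the supremum in (9) is at most $\rho(\delta)$ for $\lambda=\lambda(\delta)$. Opposite noise vectors show that $\delta\|T_{\lambda(\delta)}\|\le\rho(\delta)$. Thus $E(\delta)\le3\rho(\delta)$ for small $\delta$, so the benchmark (7) captures every such rate.

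From now on we consider finitely or countably many paths $(R^i_k)$, with benchmarks $E_i$. Path 1 is generated by $L=I$, so that $E_1(t)\to0$ for every $x^\dagger$. Path 2 is generated by $L=B$.

We will use two classical facts [16], [7, sections 5.1, 8.4 and 8.5]. Put $\|x\|_{1,q}=\|(A^*A)^{-q/2}x\|$ and $\|x\|_{2,q}=\|B^{sq}x\|$. Let $\gamma=\lambda^{1/2}$ for $i=1$. For $i=2$, assume (4) and let $\gamma=\lambda^{s/(2s+2)}$. The first fact is

$$\|T_\lambda\|\le c/\gamma,\qquad\|x-T_\lambda Ax\|\le c\gamma^q\|x\|_{i,q},\qquad0<q\le Q_i. \tag{10}$$

It implies $E_i(t)=O(t^{r(q)})$ for $x^\dagger\in X^i_q$, $q\le Q_i$. The second is a consequence of the Heinz inequality: under (4),

$$X^1_q=X^2_q\quad\text{with equivalent norms for }0<q\le1. \tag{11}$$

### 2.1. Error bound without a link condition

For each path $i$, fix a non-empty countable family $\mathcal F_i$ of rates. A *claim* is a statement of the form

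$$E_i(t)\le\kappa\rho(t)\quad\text{for all }0<t\le\tau,$$

where $\rho\in\mathcal F_i$, the numbers $\kappa>0$ and $\tau\in(0,1)$ are rational, and $\kappa\rho(\tau)\le1/2$. Whether it is true depends on $x^\dagger$. List all claims as $(i_n,\rho_n,\tau_n)$, $n\ge1$, where $\rho_n$ includes the factor $\kappa$. By inserting repetitions, we arrange that the factor of the $n$th claim is at least $1/n$.

Let $\delta\le1/2$ and $K=\lfloor\log_2(1/\delta)\rfloor$. The input of the rule consists of the vectors $x^i_k=R^i_ky_\delta$ with $0\le k\le K$ and $i\in\{1,i_1,\dots,i_K\}$. Ties are resolved by taking the least index.

*Step 1.* For each of these paths compute

$$\hat b^i_k=\max_{k\le l\le m\le K}\big(\|x^i_l-x^i_m\|-2^{m+1}\delta\big)_+,\qquad\hat E_i(t)=\min_{0\le k\le K}\big(\tfrac12\hat b^i_k+2^kt\big).$$

Let $z_i=x^i_{\hat k}$, where $\hat k$ realizes the minimum for $t=\delta$.

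*Step 2.* Accept claim $n\le K$ if $\delta\le\tau_n$ and $\hat E_{i_n}(t)\le\rho_n(t)$ for all $t\in[\delta,\tau_n]$. If no claim is accepted, return $z=z_1$.

*Step 3.* Say that accepted claims $n,m$ *conflict* if

$$\|z_{i_n}-z_{i_m}\|>10(\rho_n(\delta)+\rho_m(\delta)).$$

Take the longest initial segment of the list of accepted claims that contains no conflict. In it, select the claim $n_*$ with the smallest $\rho_n(\delta)$.

*Step 4.* Let $n_{\min}$ be the index of the first accepted claim. Return $z=z_{i_{n_*}}$ if $\|z_{i_{n_*}}-z_1\|\le1/n_{\min}$, and $z=z_1$ otherwise.

Step 1 is the balancing principle [13, 15] in the form of Goldenshluger and Lepski [9]. Step 2 examines how each path would have performed at all larger noise levels. The idea that countably many closed hypotheses can each be decided correctly in the limit is familiar from Cover [5] and Dembo and Peres [6]. Step 4 ensures convergence when no claim is true.

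For use in section 2.3 we allow more general input. Fix an orthonormal basis $(e_j)$ of $X$. We call vectors $x^i_k$ *admissible* if there is an orthogonal projection $P$ such that

$$Pe_j=e_j\quad(j\le K),\qquad\|x^i_k-PR^i_kAx^\dagger\|\le2^k\delta \tag{12}$$

for all $i,k$ used by the rule. The vectors $R^i_ky_\delta$ are admissible with $P=I$.

**Lemma 1.** *Fix $x^\dagger\in X$. The following statements hold uniformly over all admissible inputs and their projections $P$.*

(a) *If path $i$ is used and $E_i(\delta)\le1$, then $\|z_i-Px^\dagger\|\le5E_i(\delta)$.*

(b) *If claim $n$ is true, then for all sufficiently small $\delta$,*

$$z=z_{i_{n_*}},\qquad\rho_{n_*}(\delta)\le\rho_n(\delta),\qquad\|z-Px^\dagger\|\le25\rho_n(\delta).$$

(c) *$\|z-Px^\dagger\|\to0$ as $\delta\to0$.*

**Proof.** We write $y=Ax^\dagger$ and omit the index $i$ when only one path is involved. By (12), $\hat b_k\le2b_k$. If $t\ge\delta$ and $E(t)\le1$, a minimizer $k$ in (7) satisfies $2^k\le1/\delta$, that is, $k\le K$. Therefore

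$$\hat E(t)\le E(t)\qquad\text{if }t\ge\delta\text{ and }E(t)\le1. \tag{13}$$

Let $E(\delta)\le1$, and let $k$ be a minimizer in (7) for $t=\delta$. Then $\frac12\hat b_j+2^j\delta\le E(\delta)$ for both $j=k$ and $j=\hat k$. Hence

$$\|x_{\hat k}-x_k\|\le\hat b_{\min\{k,\hat k\}}+2^{\max\{k,\hat k\}+1}\delta\le4E(\delta).$$

Since $\|x_k-Px^\dagger\|\le E(\delta)$, this proves (a).

Next we show that the oscillation of a path controls its bias:

$$b_k\le\sup_{m\ge l\ge k}\|R_ly-R_my\|. \tag{14}$$

We may assume that the right-hand side is finite, so that $(R_my)$ is bounded. Since $AR_my\to y$ and $A$ is injective, $R_my$ converges weakly to $x^\dagger$. Thus $\|R_ly-x^\dagger\|\le\liminf_m\|R_ly-R_my\|$, which gives (14).

Call claim $n$ *nearly true* if $E_{i_n}\le2\rho_n$ on $(0,\tau_n]$. We show that a claim which is not nearly true is rejected for all small $\delta$. Take $t_0\le\tau_n$ with $E(t_0)>2\rho_n(t_0)$. Only finitely many $k$ satisfy $2^kt_0\le\rho_n(t_0)$. For each of them, (7) and (14) provide fixed indices $m\ge l\ge k$ with

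$$\tfrac12\|R_ly-R_my\|+2^kt_0>\rho_n(t_0).$$

As soon as $K\ge m$, (12) gives

$$\hat b_k\ge\Big(\sum_{j\le K}\langle R_ly-R_my,e_j\rangle^2\Big)^{1/2}-2^{m+2}\delta.$$

The right-hand side does not depend on the input and tends to $\|R_ly-R_my\|$. Consequently $\hat E(t_0)>\rho_n(t_0)$ for small $\delta$, and the claim is rejected.

Now let claim $n$ be true. By (13), it is accepted for small $\delta$. By the preceding paragraph, for small $\delta$ every accepted claim $m\le n$ is nearly true. Part (a) then gives $\|z_{i_m}-Px^\dagger\|\le10\rho_m(\delta)$, so no two of these claims conflict. Thus claim $n$ belongs to the segment in step 3, and $\rho_{n_*}(\delta)\le\rho_n(\delta)$. Although claim $n_*$ may be false, it does not conflict with claim $n$. Hence

$$\|z_{i_{n_*}}-Px^\dagger\|\le20\rho_n(\delta)+\|z_{i_n}-Px^\dagger\|\le25\rho_n(\delta).$$

For small $\delta$ we also have

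$$\|z_{i_{n_*}}-z_1\|\le25\rho_n(\delta)+5E_1(\delta)\le1/n\le1/n_{\min}.$$

So step 4 returns $z_{i_{n_*}}$, and (b) is proved.

If some claim is true, (c) follows from (b). Otherwise no claim is nearly true, since a nearly true claim becomes a true one on doubling $\kappa$ and reducing $\tau$. Then, for each $N$, the first $N$ claims are rejected for small $\delta$. This gives $\|z-Px^\dagger\|\le1/N+5E_1(\delta)$ and proves (c). □

**Theorem 1.** *Let $A$ be as in (1), and let $M(y_\delta,\delta)=z$ be the rule above. For every $x^\dagger\in X$ we have $\operatorname{err}_M(x^\dagger,\delta)\to0$. Moreover, for every $i$ and every $\rho\in\mathcal F_i$,*

$$\limsup_{\delta\to0}\frac{\operatorname{err}_M(x^\dagger,\delta)}{\rho(\delta)}\le25\,\limsup_{\delta\to0}\frac{E_i(\delta)}{\rho(\delta)}. \tag{15}$$

*For the two paths generated by $I$ and $B$, the same conclusions hold for the regularized solution of (5), and for that of (6), with an a posteriori choice of $\alpha,\beta\in(0,\infty)$.*

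**Proof.** Every rational $\kappa>\limsup E_i/\rho$ is the factor of a true claim. Convergence and (15) therefore follow from lemma 1 with $P=I$.

By the normal equations, the regularized solutions of (2), (3), (5) and (6) all have the form $HA^*(I+AHA^*)^{-1}y_\delta$, with $H$ equal to

$$\alpha^{-1}I,\qquad\beta^{-1}B^{-2},\qquad\alpha^{-1}I+\beta^{-1}B^{-2},\qquad(\alpha I+\beta B^2)^{-1},$$

respectively. This expression is continuous under strong convergence of uniformly bounded non-negative operators $H$. Keep the parameter that defines $z$. In (5), double the other parameter until the solution is within $\delta^2$ of $z$; in (6), halve it instead. The process terminates by continuity. Since $E_i(\delta)\ge\delta$, the additional error $\delta^2$ does not affect (15). □

For example, let each $\mathcal F_i$ contain the positive rational powers. Then the error is $O(\delta^r)$ for every real $r$ below

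$$r_*(x^\dagger):=\sup\{r\ge0:\ E_i(t)=O(t^r)\text{ for some }i\}. \tag{16}$$

Thus the rule always has at least the convergence exponent of the best penalty.

**Remark 1.** An abstract version of the rule applies to nonlinear equations and arbitrary methods $M_i$. Let $F$ be a continuous injective map from a closed subset of a Banach space into a normed space. Let $C_n$ consist of all $x$ in its domain such that $\|M_{i_n}(y,t)-x\|\le\rho_n(t)$ whenever $\|y-F(x)\|<t\le\tau_n$. This set is closed, and so is $F(C_n)$. Indeed, if $x_j\in C_n$ and $F(x_j)\to y$, then for each $t\le\tau_n$ almost all $x_j$ lie within $\rho_n(t)$ of $M_{i_n}(y,t)$, so $(x_j)$ is a Cauchy sequence.

Suppose that $\|y_\delta-F(x^\dagger)\|<\delta$. Accept $n\le K$ if $\delta\le\tau_n$ and $\operatorname{dist}(y_\delta,F(C_n))<\delta$. For small $\delta$, a fixed $n$ is then accepted exactly when $x^\dagger\in C_n$. As in the proof of lemma 1(b), step 3 with $z_i=M_i(y_\delta,\delta)$ eventually has error at most $21\rho_n(\delta)$ for each such $n$.

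### 2.2. Lower bound under satisfied link condition

One might expect that a better rule would attain the exact rate $\delta^r$ for all real $r$ simultaneously. We show that in general no method does so.

In this subsection we write $\|x\|_q=\|x\|_{1,q}$ and $\mathcal D_\infty=\bigcap_k\mathcal D(B^k)$. The notation $a_n\le\varepsilon_n^{\theta-o(1)}$ means that, for each $\eta>0$, we have $a_n\le\varepsilon_n^{\theta-\eta}$ for large $n$.

**Assumption 1.** *Condition (4) holds, and $\mathcal D_\infty\cap X^1_2$ is dense in $X^1_2$. There are $u_n\in X^1_2$ and $v_n\in\mathcal D_\infty\cap X^1_2$ such that $0<\varepsilon_n:=\|u_n-v_n\|\to0$ and, for every $k\ge0$,*

$$\|u_n\|_2+\|B^kv_n\|\le\varepsilon_n^{-o(1)},\qquad\|v_n\|_2\le\varepsilon_n^{-1-o(1)},\qquad\|A(u_n-v_n)\|\le\varepsilon_n^{2-o(1)}. \tag{17}$$

Thus $u_n$ is smooth for (2), $v_n$ is smooth for (3), and their images are much closer than the elements themselves. Section 3 shows that every $B$ with compact inverse admits such an operator $A$.

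We say that a method $M$ *retains* the index $q$ if there is a positive function $h_q(\delta)=\delta^{o(1)}$ such that

$$\operatorname{err}_M(x,\delta)=O\big(h_q(\delta)\delta^{r(q)}\big)\qquad\text{for each }x\in X^1_q.$$

This is weaker than order optimality. It allows logarithmic losses, and the implied constant and the range of $\delta$ may depend on $x$ in any way.

**Theorem 2.** *Let assumption 1 hold and let $1<q_0\le2$. If a method $M$ retains uncountably many indices in $(1,q_0)$, then there is $x^\dagger\in\mathcal D_\infty$ such that*

$$\limsup_{\delta\to0}\delta^{-r(q_0)}\operatorname{err}_M(x^\dagger,\delta)=\infty. \tag{18}$$

**Proof.** We use Baire's theorem to find balls on which $M$ is uniformly accurate, and then build $x^\dagger$ by a gliding hump construction.

For fixed $\delta$, the function

$$e(x,\delta)=\sup\{\|M(y,\delta)-x\|:\ \|y-Ax\|<\delta\}$$

is lower semicontinuous in $x$, because the constraint is strict. No regularity of $M$ is needed for this. If $q$ is retained, the Hilbert space $X^1_q$ is the union of the closed sets

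$$\{x\in X^1_q:\ e(x,\delta)\le Nh_q(\delta)\delta^{r(q)}\text{ for all }\delta<1/N\},\qquad N=2,3,\dots.$$

One of them contains a closed ball of $X^1_q$.

Fix a countable subset of $\mathcal D_\infty\cap X^1_2$ that is dense in $X^1_2$. It is dense in each $X^1_q$ with $1<q\le2$. We may take the centre of the ball in this subset and its radius rational. Uncountably many retained indices in $(1,q_0)$ then share one centre $w$ and one radius $\eta>0$. An uncountable set of reals is not well ordered, so these indices include a sequence $q_1>q_2>\cdots$. We have obtained, for each $j\ge1$,

$$\sup_{\|x-w\|_{q_j}\le\eta}\|M(Ax,\delta)-x\|\le\delta^{r(q_j)-o(1)}\qquad(\delta\to0). \tag{19}$$

Choose $p_j\in(q_{j+1},q_j)$. For an index $n=n_j$ still to be selected, put

$$t_j=\varepsilon_n^{p_j-1},\qquad d_j=t_j\|u_n-v_n\|=\varepsilon_n^{p_j},\qquad\delta_j=2t_j\max\{\|A(u_n-v_n)\|,\varepsilon_n^2\}.$$

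For fixed $j$ and $n\to\infty$ we have $\delta_j=\varepsilon_n^{p_j+1+o(1)}$, and hence $d_j=\delta_j^{r(p_j)+o(1)}$. By (11) and (17), $\|v_n\|_1\le\varepsilon_n^{-o(1)}$. The interpolation inequality therefore gives, uniformly in $q\in[1,2]$,

$$\|v_n\|_q\le\|v_n\|_1^{2-q}\|v_n\|_2^{q-1}\le\varepsilon_n^{1-q-o(1)}. \tag{20}$$

We select $n_1,n_2,\dots$ successively, taking $n=n_j$ so large that

(i) $t_j\|u_n\|_{q_j}\le\eta/2$, and $t_j\|v_n\|_q\le2^{-j-1}\eta$ for all $q\in[1,q_{j+1}]$;

(ii) $t_j\|B^kv_n\|\le2^{-j}$ for $k=0,\dots,j$, and $t_j\|v_n\|\le2^{-j}\min\{d_l/4,\ \delta_l/(2\|A\|)\}$ for all $l<j$;

(iii) the supremum in (19) at $\delta=\delta_j$ is at most $d_j/4$;

(iv) $\delta_j\le2^{-j}$ and $d_j\ge j\,\delta_j^{r(q_0)}$.

Requirements (i) and (ii) can be met by (17) and (20), because $p_j>q_{j+1}>1$. Requirements (iii) and (iv) can be met because $r(p_j)<r(q_j)<r(q_0)$.

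Define

$$w_0=w,\qquad w_j=w_{j-1}+t_jv_{n_j},\qquad\tilde w_j=w_{j-1}+t_ju_{n_j}.$$

For $l<j$ we have $q_j\le q_{l+1}$. Thus (i) gives $\|\tilde w_j-w\|_{q_j}\le\eta$, and (iii) gives

$$\|M(A\tilde w_j,\delta_j)-\tilde w_j\|\le d_j/4.$$

By (ii), $(w_j)$ converges in the graph norm of every $B^k$. Its limit $x^\dagger$ belongs to $\mathcal D_\infty$ and satisfies

$$\|x^\dagger-w_j\|\le\min\{d_j/4,\ \delta_j/(2\|A\|)\}.$$

Since $\|A(w_j-\tilde w_j)\|\le\delta_j/2$, it follows that $\|A\tilde w_j-Ax^\dagger\|\le\delta_j$. In other words, $A\tilde w_j$ is a possible data vector for $x^\dagger$ at the level $\delta_j$. Finally, $\|\tilde w_j-w_j\|=d_j$, so

$$\operatorname{err}_M(x^\dagger,\delta_j)\ge d_j-\frac{d_j}4-\frac{d_j}4\ge\frac j2\,\delta_j^{r(q_0)}.$$

This proves (18). □

Call a set $S\subset(0,\infty)$ *attainable* if a single method has error $O(\delta^{r(q)})$ whenever $q\in S$, $i\in\{1,2\}$, $q\le Q_i$ and $x^\dagger\in X^i_q$. Put $Q=\min\{Q_1,Q_2\}$.

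**Corollary 1.** *Let (4) hold. If $S\cap(1,Q)$ is at most countable, then $S$ is attainable by an a posteriori parameter choice in (5), and also in (6). Under assumption 1, no other set $S$ is attainable by any method.*

**Proof.** Apply the rule to paths 1 and 2, with

$$\mathcal F_i=\{t^{r(q)}:\ 0<q\le Q_i,\ q\in\mathbb Q\cup(S\cap(1,Q])\}.$$

Let $q\in S$, $q\le Q_i$ and $x^\dagger\in X^i_q$. If $q\le1$, then (10) and (11) show that both benchmarks are $O(\delta^{r(q)})$. Since $z\in\{z_1,z_2\}$, lemma 1(a) gives the result. If $1<q\le Q$, it follows from (15).

If $q>Q$, choose a rational $q'\in(Q,q)$. Some claim with the rate $\kappa t^{r(q')}$ is true, so $\rho_{n_*}(\delta)\le\kappa\delta^{r(q')}$ for small $\delta$ by lemma 1(b). Every claim $m\le K$ about the other path satisfies $\rho_m(\delta)\ge\delta^{r(Q)}/K$, which is eventually larger. Hence $z=z_i$, and lemma 1(a) applies again. The passage to (5) or (6) is the same as in theorem 1.

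Conversely, let $S$ be attainable with $S\cap(1,Q)$ uncountable. There is $q_0\in S\cap(1,Q)$ such that $S\cap(1,q_0)$ is uncountable. The method retains all these indices and has error $O(\delta^{r(q_0)})$ at each point of $\mathcal D_\infty\subset X^2_{q_0}$. This contradicts theorem 2. □

**Remark 2.** The penalty $B$ is introduced in order to postpone saturation. Under assumption 1, a method that retains all indices in some interval $(1,1+\eta)$ loses this benefit: for every $\varepsilon>0$, its error fails to be $O(\delta^{1/2+\varepsilon})$ at some point of $\mathcal D_\infty$. In particular, no method has error $O(\min\{E_1(\delta),E_2(\delta)\})$ for every $x^\dagger$. On the other hand, apply theorem 1 to the penalties $I,B,B^2,\dots$ and the rational powers. The resulting rule retains every rational $q\le2$. It also has error $O(\delta^{1-\varepsilon})$ at each point of $\mathcal D_\infty$ for every $\varepsilon>0$, since $B^m$ satisfies (4) with $s/m$ in place of $s$.

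**Remark 3.** The noise level below which lemma 1(b) applies depends on $x^\dagger$, and this cannot be avoided. Under assumption 1, fix $p>1$ and $k$. The elements $\varepsilon_n^{p-1}u_n$ and $\varepsilon_n^{p-1}v_n$ eventually lie in the unit balls of $X^1_2$ and $\mathcal D(B^k)$, respectively. Their distance is $\varepsilon_n^p$, while their images are at most $\varepsilon_n^{p+1-o(1)}$ apart. Taking $p$ close to 1, we see that no method has error $O(\delta^{1/2+\varepsilon})$ uniformly on both balls.

### 2.3. Error bound under white noise

Now let $y_\delta=Ax^\dagger+\delta W$, where $W$ is Gaussian white noise on $Y$ and $\delta$ is known. A Hilbert–Schmidt operator $G:Y\to X$ has the risk

$$\operatorname{Risk}(G)=\mathbb E\|Gy_\delta-x^\dagger\|^2=\|x^\dagger-GAx^\dagger\|^2+\delta^2\|G\|_{\rm HS}^2.$$

Put $\ell=\log_2(1/\delta)$. Let $\mathcal G_\delta$ be a non-empty finite set of such operators with $\log|\mathcal G_\delta|=o(\ell)$. If $A$ is Hilbert–Schmidt, this set may contain the solution operators of (5) and (6) on a two-parameter grid.

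We combine Nemirovski's splitting of the observation [18] with aggregation in the spirit of [4, 11]. The new ingredient is that the coefficients of the aggregate are estimated by the rule of section 2.1. Generate an independent white noise $W'$ and set

$$y'=y_\delta+\delta\ell^{-1}W',\qquad y''=y_\delta-\delta\ell W'.$$

These observations are jointly Gaussian and uncorrelated, hence independent. Let $P$ be the orthogonal projection onto

$$V=\operatorname{span}\big(\{Gy':G\in\mathcal G_\delta\}\cup\{e_j:j\le\ell\}\big).$$

Its dimension is at most $\Lambda=|\mathcal G_\delta|+\ell$. Let each $\mathcal F_i$ consist of the positive rational powers. For small $\delta$, apply the rule to $x^i_k=PR^i_ky''$ with the noise level

$$\delta_*=\delta\ell\sqrt{\Lambda(1+\ell^2)}=\delta^{1-o(1)}.$$

Let $\hat x$ be the point nearest to its output $z$ in the ball $\{\|x\|\le1/\delta\}$.

**Theorem 3.** *Let $A$ be as in (1). For every $x^\dagger\in X$ and every $r$ with $0<r<r_*(x^\dagger)$, where $r_*$ is defined in (16),*

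$$\mathbb E\|\hat x-x^\dagger\|^2\le(1+\ell^{-2})\min_{G\in\mathcal G_\delta}\operatorname{Risk}(G)+O(\delta^{2r})\qquad(\delta\to0). \tag{21}$$

**Proof.** Condition on $y'$ and take an orthonormal basis of $V$. Each coordinate of $x^i_k-PR^i_kAx^\dagger$ is a centred Gaussian variable with standard deviation at most $2^k\delta\sqrt{1+\ell^2}$. Since $\delta_*\ge\delta$, the rule has $K\le\ell$ and uses at most $(\ell+1)^2$ vectors. Hence the input is admissible at the level $\delta_*$ outside an event of probability at most

$$2\Lambda(\ell+1)^2e^{-\ell^2/2}=O(\delta^4).$$

For small $\delta$ we have $\|x^\dagger\|\le1/\delta$, and so $\|\hat x-x^\dagger\|\le\min\{\|z-x^\dagger\|,2/\delta\}$. The exceptional event therefore contributes $O(\delta^2)$ to the risk. This is $O(\delta^{2r})$, since $r_*\le1$.

Choose a rational $r'\in(r,r_*)$. Some claim with the rate $\kappa t^{r'}$ is true. Outside the exceptional event, lemma 1(b) gives $\|z-Px^\dagger\|\le25\kappa\delta_*^{r'}=O(\delta^r)$, uniformly in $P$. Since $z\in V$,

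$$\|z-x^\dagger\|^2=\|x^\dagger-Px^\dagger\|^2+\|z-Px^\dagger\|^2\le\min_{G\in\mathcal G_\delta}\|Gy'-x^\dagger\|^2+O(\delta^{2r}).$$

It remains to note that $\mathbb E\|Gy'-x^\dagger\|^2\le(1+\ell^{-2})\operatorname{Risk}(G)$. □

The remainder in (21) has almost the rate that the best penalty achieves under *bounded* noise. When white noise is more harmful than bounded noise by a power, the small loss in the exponent no longer matters.

To state this precisely, let $A$ be Hilbert–Schmidt and let $L$ generate one of the paths. Define

$$\mathcal E_L(\delta)^2=\inf_{\lambda>0}\Big(\sup_{\mu\le\lambda}\|x^\dagger-T_\mu Ax^\dagger\|^2+\delta^2\|T_\lambda\|_{\rm HS}^2\Big).$$

This is the smallest risk of $T_\lambda$ when the bias is monotone, as it is for $L=I$. In general, $\mathcal E_L\le\sqrt2\rho$ if a continuous a priori choice $\lambda(\delta)\to0$ has risk at most $\rho^2$ for a rate $\rho$. The inequalities (8) also hold in the Hilbert–Schmidt norm, and this norm tends to zero as $\lambda\to\infty$. We may therefore include in $\mathcal G_\delta$ operators $T_\lambda$ with

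$$\|T_\lambda\|_{\rm HS}=(1+1/\ell)^j,\qquad j=0,\dots,\lceil\ell^2\rceil. \tag{22}$$

**Corollary 2.** *In this setting, suppose that for some $\nu>0$,*

$$\|T_\lambda\|_{\rm HS}\ge c\|T_\lambda\|^{1+\nu},\qquad\lambda>0. \tag{23}$$

*Then, for every $x^\dagger\in X$, every real $r\in(0,1)$ and every $\rho(\delta)=\delta^{r+o(1)}$,*

$$\limsup_{\delta\to0}\frac{\mathbb E\|\hat x-x^\dagger\|^2}{\rho(\delta)^2}\le\limsup_{\delta\to0}\frac{\mathcal E_L(\delta)^2}{\rho(\delta)^2}.$$

*Condition (23) holds for both $L=I$ and $L=B$ if (4) is satisfied and the singular values of $A$ obey $\sigma_j\asymp j^{-a}$ with $a>1/2$.*

**Proof.** We may assume that $\mathcal E_L=O(\rho)$. Choose $\lambda$ that realizes the infimum defining $\mathcal E_L(\delta)^2$ up to $\delta^2$. Then $\|T_\lambda\|_{\rm HS}<1/\delta$ for small $\delta$. The grid (22) reaches $1/\delta$, and its first element with a larger norm gives

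$$\min_{G\in\mathcal G_\delta}\operatorname{Risk}(G)\le(1+1/\ell)^2\mathcal E_L(\delta)^2+O(\delta^2).$$

By (23), $\|T_\lambda\|\le\delta^{-(1-r)/(1+\nu)+o(1)}$. Put $\theta=r+(1-r)/(1+\nu)\in(r,1)$. Applying (9) with $t=\delta^\theta$ gives $E(t)\le\delta^{r+o(1)}=t^{r/\theta+o(1)}$. Thus $r_*\ge r/\theta>r$, and the remainder in (21) is $o(\rho^2)$. This proves the first assertion.

For the second, let $\phi_j$ be a normalized right singular vector of $A$. By (10) with $q=1$, and by (11),

$$\|\phi_j-T_\lambda A\phi_j\|\le c\gamma/\sigma_j.$$

Hence $\|T_\lambda A\phi_j\|\ge1/2$ whenever $\sigma_j\ge2c\gamma$. For small $\lambda$ it follows that

$$\|T_\lambda\|_{\rm HS}^2\ge\sum_{\sigma_j\ge2c\gamma}(2\sigma_j)^{-2}\ge c'\gamma^{-2-1/a}\ge c''\|T_\lambda\|^{2+1/a}.$$

For the remaining $\lambda$, the norm $\|T_\lambda\|$ is bounded, and (23) follows from $\|T_\lambda\|_{\rm HS}\ge\|T_\lambda\|$. □

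## 3. Examples

We verify assumption 1 in two situations. In both, the constant $b>1$ in (4) may be prescribed arbitrarily close to 1.

### 3.1. Operators with known singular-value expansion

Let $X=Y$ be infinite dimensional, let $B^{-1}$ be compact, and fix $s>0$. Take $\eta\in(0,1/4)$ with $(1+2\eta)/(1-2\eta)\le b$. From an orthonormal eigenbasis of $B$, select distinct vectors $f_1,g_1,f_2,g_2,\dots$ such that

$$B^{-s}f_n=a_nf_n,\qquad B^{-s}g_n=\varepsilon_ng_n,\qquad a_n\le\eta,\qquad\varepsilon_n\le a_n^n.$$

Put $c_n=(1-\varepsilon_n^2)^{1/2}$. Let $\Omega$ be the orthogonal operator that fixes all other basis vectors and satisfies

$$\Omega f_n=c_nf_n+\varepsilon_ng_n,\qquad\Omega g_n=-\varepsilon_nf_n+c_ng_n.$$

Define $A=(1-2\eta)^{-1}B^{-s}\Omega^*$. On $\operatorname{span}\{f_n,g_n\}$, the operator $B^{-s}\Omega^*B^s$ has the matrix

$$\begin{pmatrix}c_n&a_n\\-\varepsilon_n^2/a_n&c_n\end{pmatrix}.$$

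Its distance from the identity is at most $\varepsilon_n^2+a_n\le2\eta$. This proves (4).

We have $\|x\|_2=(1-2\eta)^2\|B^{2s}\Omega^*x\|$. The finite linear combinations of the basis vectors belong to $\mathcal D_\infty$, and $\Omega$ maps this set onto itself. It is therefore dense in $X^1_2$.

Set $u_n=\Omega f_n$ and $v_n=c_nf_n$. Then $u_n-v_n=\varepsilon_ng_n$, and

$$\|u_n\|_2\le a_n^{-2},\quad\|B^kv_n\|\le a_n^{-k/s},\quad\|v_n\|_2\le a_n^{-2}+\varepsilon_n^{-1},\quad\|A(u_n-v_n)\|\le b\varepsilon_n^2.$$

Since $a_n^{-1}\le\varepsilon_n^{-1/n}$, these bounds give (17). Thus assumption 1 holds.

### 3.2. A first kind integral equation

Let $X=Y=L^2(0,1)$ and

$$(Jx)(t)=\int_0^tx(\tau)\,d\tau,\qquad Ax=m\,Jx,\qquad B=(J^*J)^{-1/2},$$

where $1\le m\le b$. This is numerical differentiation with a weighted data norm and the penalty $\|Bx\|=\|x'\|$, $x(1)=0$. Condition (4) holds with $s=1$. The operator $B^2$ is $-d^2/dt^2$ with the boundary conditions $x'(0)=x(1)=0$. Hence a function satisfying these conditions belongs to $\mathcal D_\infty$ whenever $x''\in C_c^\infty(0,1)$.

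We construct a continuous weight $m$ for which assumption 1 holds. Let $I_n=(2^{-n-1},2^{-n})$, $n\ge1$. Choose $\chi_n,\varphi_n\in C_c^\infty(I_n)$ with $0\le\chi_n\le1$, $\chi_n\ne0$, and $\varphi_n=1$ on the support of $\chi_n$. With $\eta=(b^2-1)/4$ and $m_0=1+2\eta$, put

$$\psi_n(t)=\frac{\eta}{n\omega_n^2}\chi_n(t)\sin(\omega_nt),\qquad m^2=m_0+\sum_n\psi_n''.$$

If the frequencies $\omega_n$ are large, then $|\psi_n''|\le2\eta/n$. In that case $1\le m\le b$, and $m$ is continuous on $[0,1]$, smooth on $(0,1]$ and constant on $[1/2,1]$.

For $w\in C_c^\infty(0,1)$, the function $x=A^*Aw=J^*(m^2Jw)$ is smooth, constant near 0 and affine near 1, and $x(1)=0$. Thus $x\in\mathcal D_\infty$. Such functions are dense in $X^1_2$, because $\|A^*Aw\|_2=\|w\|$.

Now define

$$u_n=J^*(m^2\varphi_n)=A^*A\varphi_n',\qquad v_n=m_0J^*\varphi_n=A^*A\big[(m_0\varphi_n/m^2)'\big].$$

Then $v_n\in\mathcal D_\infty\cap X^1_2$. Since $m^2\varphi_n=m_0\varphi_n+\psi_n''$, we have

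$$u_n-v_n=-\psi_n',\qquad A(u_n-v_n)=-m\psi_n.$$

For fixed $n$ and $\omega_n\to\infty$, it follows that

$$\varepsilon_n=\|\psi_n'\|\asymp\omega_n^{-1},\qquad\|A(u_n-v_n)\|=O(\varepsilon_n^2),\qquad\|v_n\|_2=O(\varepsilon_n^{-1}).$$

The constants do not involve the other frequencies. The quantities $\|u_n\|_2=\|\varphi_n'\|$ and $\|B^kv_n\|$ do not depend on the frequencies at all. Choose $\omega_n$ so large that $\varepsilon_n\le2^{-n}$, and that $\varepsilon_n^{-1/n}$ exceeds the two $O$-constants, $\|u_n\|_2$ and $\|B^kv_n\|$ for $k\le n$. Then (17) holds.

For this operator $Q_1=2$, $Q_2=3$ and $\sigma_j\asymp j^{-1}$. Under bounded noise, corollary 1 shows that a set of convergence exponents in $(1/2,2/3)$ can be attained for both penalties by one method exactly when it is at most countable. Under white noise, corollary 2 gives one estimator that attains every Hölder rate of $\mathcal E_I$ and of $\mathcal E_B$, with no loss in the asymptotic constant.
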